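# Finite-Time Blow-Up and Sharp Mesh Bounds for Contact-Implicit Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The globally convergent SQP method of Pan, Wang and Zhu for Contact-Implicit Trajectory Optimization (CITO) refines its time mesh until an energy bound holds. We determine how much refinement is needed in two settings.

The first is a frictionless planar point mass among convex polygons, advanced by globally minimizing the implicit Euler objective. For every convex polygon, we arrange finitely many copies of it so that the scheme blows up. Under hard contact, or a convex distance barrier whose width $w$ is small relative to the timestep $\delta$, some uncontrolled trajectory accelerates from speed at most one to speed of order $1/\delta$ in bounded time. In the same scene, consider any repulsive contact model and any mesh with $N$ steps and largest step $\Delta$. If $\Delta+Nw$ is small, bounded controls reach speed of order $(\Delta+Nw)^{-1/3}$. Among meshes with $\Delta\to0$, a uniform energy bound therefore requires $\Omega(1/w)$ nodes, wherever they are placed. For the separating-plane contact model, $O(1/w)$ equally spaced nodes suffice.

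The second setting is their algorithm itself, on systems whose potential and constraints have bounded first and second derivatives. Its worst-case number of subdivisions is $\Theta(\epsilon^{-5/4})$ in the barrier parameter $\epsilon$. The original analysis gives $O(\epsilon^{-5/2})$.

## Introduction

A contact-implicit planner searches over the solutions of a time-stepping scheme (Posa et al. 2014). Every unphysical motion that the scheme permits is therefore available to the optimizer. Implicit Euler is attractive here because it never creates energy when the potential is convex. Obstacles, however, make the potential nonconvex.

Pan et al. (2024) prove global convergence of an SQP method for CITO without assuming a constraint qualification. Their method, CITOSolve, tests a discrete energy inequality and bisects the timesteps that violate it. They ask for a complexity theory covering its iterations and subdivisions. Their proof bounds the subdivisions by the curvature of the barrier potential, which is of order $\epsilon^{-5/2}$, while their experiments needed none. This leaves open whether a thin contact layer requires a fine mesh at all, and whether a few well-placed nodes could do instead.

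**Main Result:** A fine mesh is required. A polygonal corner can multiply the speed of a discrete particle by a factor greater than one that is independent of the timestep. A loop of such corners repeats the gain at geometrically shrinking intervals, so the scheme blows up in finite time. Local refinement does not remove the effect from the optimization problem, because the controls can schedule the collisions where the mesh is coarse. Table 1 summarizes the resulting bounds.

| Result | Setting | Sufficient | Necessary |
|---|---|---|---|
| Bernicot and Venel (2012) | Hard contact, admissible prox-regular set | Small timestep | – |
| Pan et al. (2024) | CITOSolve, smooth constraints | $O(\epsilon^{-5/2})$ subdivisions | – |
| Theorems 3 and 4 | Planar point mass, polygons, separating planes | $O(1/w)$ nodes | $\Omega(1/w)$ nodes if $\Delta\to0$ |
| Theorem 5 | CITOSolve, bounded $C^2$ data | $O(\epsilon^{-5/4})$ subdivisions | $\Omega(\epsilon^{-5/4})$ in the worst case |

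*Table 1. Refinement needed for an energy bound.*

The paper contributes:

- (a) finite-time blow-up of uncontrolled implicit Euler contact dynamics, in a fixed scene built from any convex polygon;
- (b) a lower bound on the number of nodes that holds for nonuniform meshes and all repulsive contact models, with a matching upper bound for separating planes;
- (c) the exact worst-case order of the number of subdivisions of CITOSolve on smooth constraints.

The analysis has four steps. **Corner Amplification** chains collisions into an exact accelerating orbit by a fixed-point argument. **Time Shifting** averages over a delay so that every collision falls in a coarse part of a given mesh. A **Hamiltonian Upper Bound** charges each energy error to the contact impulse of its step. **Subdivision Counting** separates the negative curvature of the barrier from its much larger positive curvature.

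## Related Work

### Time Stepping with Contact

Position-level schemes for impact dynamics were analyzed by Paoli and Schatzman (2002), and Kane et al. (1999) used variational steps for bodies with corners. The closest result to ours is by Bernicot and Venel (2012). They study exactly the hard-contact scheme below and prove timestep-independent velocity bounds when the feasible set is uniformly prox-regular and has uniform inward directions. The complement of disjoint convex polygons has such directions but is not prox-regular. Theorem 2 shows that the bound then fails. Schemes that linearize the constraint at the previous configuration, such as that of Maury (2006), are outside our results.

### Energy Behavior of Implicit Integrators

Barrier contact models are commonly paired with implicit Euler (Li et al. 2020; Ye et al. 2026), which also serves as the stable component of newer integrators (You et al. 2026). It is known that a single step can gain energy for a nonconvex potential; see Dinev et al. (2018). Češík and Schwarzacher (2023) prove stability of stepwise minimization under a curvature estimate on energy sublevels. Impact laws with friction and restitution can also create energy (Glocker 2013), but our examples have neither. We know of no earlier finite-time blow-up for this scheme, and no lower bound on its mesh size that covers nonuniform meshes.

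## Problem Definition

A mesh is a sequence $0=t_0<\dots<t_N=H$ with steps $\delta_i=t_i-t_{i-1}$ and $\Delta=\max_i\delta_i$. Configurations are $\theta_i$, velocities are $v_i=(\theta_i-\theta_{i-1})/\delta_i$, and $(\theta_0,v_0)$ is given. The letters $c,C$ denote positive constants that depend only on the data declared fixed.

A *scene* is a finite family of disjoint compact convex polygons $K_j\subset\mathbb R^2$ with nonempty interiors.

**Definition 1.** A *contact model of width* $w\ge0$ is a potential $V=\sum_jV_j$, where each $V_j:\mathbb R^2\to[0,\infty]$ is lower semicontinuous and:

- (a) $V_j=\infty$ on $\operatorname{int}K_j$, and $V_j(\theta)=0$ if $\theta\notin\operatorname{int}K_j$ and $\operatorname{dist}(\theta,K_j)\ge w$;
- (b) $V_j$ is *repulsive*: $V_j(\theta+t(\theta-z))\le V_j(\theta)$ for all $\theta$, all $z\in K_j$ and all $t\ge0$.

**Definition 2.** A *simulated trajectory* of a unit point mass with controls $u_i$ satisfies

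$$\theta_i\in\operatorname*{argmin}_{\theta\in\mathbb R^2}\ \frac{|\theta-y_i|^2}{2\delta_i^2}+V(\theta),\qquad y_i=\theta_{i-1}+\delta_iv_{i-1}+\delta_i^2u_i.\tag{1}$$

We call $y_i$ the *predictor*. The energy is $E_i=\frac12|v_i|^2+V(\theta_i)$.

This is the per-step problem of Pan et al. for a particle without gravity or damping. Minimizers exist, and if $V(y_i)=0$ the only minimizer is $y_i$.

Two families of contact models matter most. A *distance model* has $V_j=\varphi(d_j)$, where $d_j$ is the signed distance to $K_j$. Here $\varphi\ge0$ is convex and lower semicontinuous, infinite on $(-\infty,0)$ and zero on $[w,\infty)$. It is repulsive because $d_j$ is convex and $\varphi$ is nonincreasing. Hard contact is the case $w=0$.

The *separating-plane model* (Ye et al. 2026; Pan et al. 2024) uses a padding $\epsilon_{\rm pad}>0$ and a barrier parameter $\epsilon\in(0,1)$, written $\epsilon_{\rm FJ}$ by Pan et al. Their barrier is

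$$V_s(x)=(\epsilon-x)_+^4/x^5\quad(x>0),\qquad V_s(x)=\infty\quad(x\le0).\tag{2}$$

It is convex and nonincreasing. The potential is

$$V_j(\theta)=\inf_{\mathbf n,b}\Big[V_s(1-|\mathbf n|^2)+V_s(\langle\mathbf n,\theta\rangle+b-\epsilon_{\rm pad})+\sum_{z\in\operatorname{vert}K_j}V_s(-\langle\mathbf n,z\rangle-b-\epsilon_{\rm pad})\Big].\tag{3}$$

Planes of finite cost are bounded locally uniformly in $\theta$, so finite infima are attained and $V_j$ is lower semicontinuous. Such planes satisfy $\langle\mathbf n,\theta-z\rangle>0$ on $K_j$, which gives repulsion. Choosing the middle plane with $|\mathbf n|^2=1-\epsilon$ shows that the model has width $w=2(\epsilon+\epsilon_{\rm pad})/\sqrt{1-\epsilon}$.

**Remark 1.** If a step could be any stationary point of (1), the particle could gain energy simply by jumping through an obstacle. Our lower bounds use only global minimizers, so they cannot be attributed to an inaccurate solution of the step.

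Our last result concerns the smooth full-rank constraint-rich dynamic systems (CRDS) of Pan et al., of which we recall what is needed. Such a system has a mass matrix $M$ with least eigenvalue $\lambda_M>0$, a potential $U\ge0$, and finitely many scalar constraints. The penalty $V$ is the sum of $V_s(h)$ over inequalities $h\ge0$ and of $V_s(\epsilon-h)+V_s(\epsilon+h)$ over equalities $h=0$. The clamped potential is

$$\bar U(\theta)=\mathcal M\big((U+V)(\mathcal M(\theta,\theta^c)),H^c\big).$$

The $C^2$ radial map $\mathcal M(\cdot,R)$ is the identity up to radius $R$. Its norm exceeds $R$ beyond that radius and equals $2R$ beyond radius $2R$. Its first two derivatives are $O(1)$ and $O(1/R)$. The physics residual is

$$r_i=M(v_i-v_{i-1})/\delta_i+\nabla\bar U(\theta_i)-f_i^{\rm ext}+f_i^{\rm damp}.\tag{4}$$

Gravity and control satisfy $|f_i^{\rm ext}|\le L_{\rm ext}$, and damping satisfies $\langle f_i^{\rm damp},v_i\rangle\ge0$.

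CITOSolve alternates between two stages. An inner SQP solve returns a trajectory with $\|r\|_1\le\epsilon_{\rm stop}$, bisecting on the way any step that fails a *singularity test*. The outer loop then bisects the first step that fails the *energy test*

$$\mathcal H_i\le e^{6\delta_i/\lambda_M}\Big(\mathcal H_{i-1}+\tfrac{\delta_i}{2}(L_{\rm ext}^2+\epsilon_{\rm stop}^2)\Big),\qquad\mathcal H_i=\tfrac12|v_i|_M^2+\bar U(\theta_i).\tag{5}$$

It stops when no step fails. The clamps $H^c,\theta^c$ are chosen from the Grönwall bound implied by (5), with a fixed gap $\Gamma>0$. Thus, if (5) holds at all steps up to $i$, then

$$\mathcal H_i\le H^c-\Gamma,\qquad|\theta_i|\le\theta^c-\Gamma.\tag{6}$$

### Statement of Main Result

**Theorem 1 (prior work, Pan et al. 2024).** *Consider a smooth full-rank CRDS with a strictly feasible start and an objective with Lipschitz gradient, and let $L=\sup\|\nabla^2\bar U\|$. CITOSolve terminates. Steps of length at most $c(1+L)^{-1/2}$ pass the singularity test, and steps of length at most $c/(1+L)$ pass both tests.*

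Already for a flat wall, $L$ is of order $\epsilon^{-5/2}$. Our first result shows that no timestep threshold independent of the contact layer can bound the energy.

**Theorem 2 (finite-time blow-up).** *For every convex polygon $K$ there are a scene of congruent copies of $K$ and constants $c,C$ with the following property. Let $0<\delta\le c$, and take any distance model of width $w\le c\delta$. There is an initial state with $|v_0|\le1$ and $V(\theta_0)=0$ whose simulated trajectory, with $\delta_i=\delta$ and $u_i=0$, reaches speed $c/\delta$ by time $C$. Until then every step (1) has a unique minimizer.*

The order $1/\delta$ is the largest possible. A contact moves the particle a bounded distance from its predictor, and a particle whose step is much longer than the scene never returns to it.

**Theorem 3 (every mesh and every contact model).** *For the scene of Theorem 2 there are a horizon $H$, a constant $c$ and an initial state with $|v_0|=1$, away from the obstacles, with the following property. Let $\bar u\in(0,1]$. Take any contact model of width $w$ and any mesh with $\Delta+Nw\le c\bar u^3$. Then some simulated trajectory with $|u_i|\le\bar u$ satisfies*

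$$\min\Big\{\max_i|v_i|,\ \sum_i\delta_i|v_i|^2\Big\}\ \ge\ c\,\bar u\,(\Delta+Nw)^{-1/3}.$$

For example, consider maximizing $\sum_i\delta_i|v_i|^2$. The continuous work–energy inequality bounds the corresponding integral by $H(1+\bar uH)^2$. The discrete optimal value diverges whenever $\Delta+Nw\to0$. It does so even with the vanishing control bound $\bar u=(\Delta+Nw)^{1/6}$.

For the converse, say that a model has *clearance* $\underline w>0$ if $V(\theta)\le6(H+1)^2$ implies $\operatorname{dist}(\theta,K_j)\ge\underline w$ for all $j$.

**Theorem 4 (matching upper bound).** *Fix any scene and horizon. Take a distance or separating-plane model with width $w\le c$ and clearance $\underline w$, and a mesh with $\Delta\le c\underline w$. Every simulated trajectory with $E_0\le1$ and $|u_i|\le1$ satisfies*

$$E_i\le E_0+\sum_{l\le i}\delta_l\langle u_l,v_l\rangle+C\Delta/\underline w\qquad\text{and}\qquad E_i\le2(H+1)^2.$$

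For small $\epsilon$, the separating-plane model has clearance $\epsilon+2\epsilon_{\rm pad}\ge w/3$. Indeed, $V_s(\epsilon/2)=2/\epsilon$, so at bounded energy every argument in (3) exceeds $\epsilon/2$. Theorems 3 and 4 therefore identify $1/w$ as the order of the required number of nodes.

Distance barriers $\varphi_1(d/w)$ with a fixed profile satisfying $\varphi_1(0+)=\infty$ also have clearance proportional to $w$. For them, Theorems 2 and 4 give a sharper contrast on uniform meshes. The energy is bounded when $\delta\le cw$, and it can reach order $\delta^{-2}$ when $Cw\le\delta\le c$.

**Theorem 5 (subdivisions of CITOSolve).** *In the setting of Theorem 1, fix the dimension, the number of constraints, the mass matrix, gravity, the control model, the horizon and the algorithm parameters, with $\epsilon_{\rm stop}\le1$. Fix also bounds on the initial state and energy, and on the first and second derivatives of the finite potential $U$ and of the constraints. Let $\epsilon$ be small.*

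- *(a) From any initial mesh and guess, CITOSolve performs at most $C\epsilon^{-5/4}$ subdivisions.*
- *(b) For a suitable choice of the fixed data, with two degrees of freedom, one inequality constraint and a fixed initial mesh, there is for each $\epsilon$ an instance on which it performs at least $c\epsilon^{-5/4}$ subdivisions. This holds for every objective and initial guess.*

### Proof Architecture and Paper Outline

The next four sections treat Theorems 2–5 in order. The first builds the scene, and the second reuses it. The last two are independent of that construction. Each section states the intermediate results, and Appendices A–D contain the proofs.

## Corner Amplification: An Exact Accelerating Orbit

Consider hard contact with the quadrant $\{x\ge0,\ y\le0\}$. A particle at $\delta(-\frac14,-\frac12)$ with velocity $(1,0)$ has predictor $\delta(\frac34,-\frac12)$. The nearest feasible point is $\delta(\frac34,0)$, so the new velocity is $(1,\frac12)$. The kinetic energy has risen by a quarter, whatever the value of $\delta$.

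Every corner admits a version of this step. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$. Move a vertex of $K$, with interior angle $\beta\in(0,\pi)$, to the origin so that $K$ lies in the cone

$$\{z:\operatorname{Im}z\le0,\ \langle m,z\rangle\ge0\},\qquad m=(\sin\beta,\cos\beta).$$

Choose $R_0\in(0,1]$ so that $K$ agrees with this cone on $|z|\le2R_0$. Set

$$\tau_0=\tfrac{\sin\beta}{100},\qquad\zeta_0=1+\mathbf i\tau_0,\qquad\rho_0=|\zeta_0|,\qquad D=\{z:|z-\tfrac12|\le25\tau_0\}.$$

**Lemma 6 (one corner).** *Consider the obstacle $o+(g/|g|)K$, with $0<|g|\le R_0$, in the local coordinate $\theta=o+gz$. Suppose that $w'=w/|g|\le\tau_0$ and that the potentials of all other obstacles vanish on $D$.*

- *(a) The potential of this obstacle vanishes if $\operatorname{Im}z\ge w'$. It also vanishes at $z=p-ta$ whenever $t\ge0$, $|p+\frac12|\le4\tau_0$ and $|a-1|\le\tau_0$.*
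- *(b) Let the predictor have local coordinate $\hat y$, with $|\hat y-\frac12|\le5\tau_0$ and $\operatorname{Im}\hat y<0$. Every minimizer $\theta_i=o+gz$ of (1) satisfies $\operatorname{Im}z\ge0$ and*
$$|z-\operatorname{Re}\hat y|^2+2\delta_i^2V(\theta_i)/|g|^2\le w'.\tag{7}$$
- *(c) For a distance model, that minimizer is unique and equals $\operatorname{Re}\hat y+\mathbf i\,\Pi(\operatorname{Im}\hat y)$, where $\Pi:(-\infty,0)\to[0,w']$ is continuous.*

A suitable passage thus multiplies the velocity by approximately $\zeta_0$. To repeat it without control, the particle must reach each later corner at the right phase of its step. We arrange this by making the gain around the loop an integer, so that every leg contains a whole number of nominal steps on every lap.

**Lemma 7 (resonant loop).** *For every $\omega>0$ there are real numbers $\sigma,\tau$, a multiplier $\zeta=(1+\mathbf i\tau)/(1+\mathbf i\sigma)$ with $\rho=|\zeta|>1$, and sequences $n_k>0$ and $o_k\in\mathbb C$, $k\in\mathbb Z$, with $o_k-o_{k-1}=n_k\zeta^k$, such that:*

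- *(a) $|\zeta-\zeta_0|$, $|\sigma|$ and $|\tau-\tau_0|$ are at most $\omega$. For $k\le0$, $n_k$ is an integer at least $1/\omega$, and $\gamma_k=(n_k+1)/(n_{k+1}+1)$ is within $\omega$ of $\rho_0$.*
- *(b) With $g_k=\zeta^k/(1+\mathbf i\sigma)$, the obstacles $K_k=o_k+(g_k/|g_k|)K$ and the lengths $n_k\rho^k$ are periodic in $k$.*
- *(c) Distinct obstacles are at least $10$ apart. A point of the leg $[o_{k-1},o_k]$ is within $10$ of an obstacle only if it lies in the first third and the obstacle is $K_{k-1}$, or in the last third and the obstacle is $K_k$.*

The scene of Theorems 2 and 3 is this loop, with $\omega\le\tau_0/10$ fixed in Appendix A.

## Time Shifting: Blow-Up on Arbitrary Meshes

On a general mesh the resonance is lost, and controls take its place. To use step $i$ for the passage at corner $k\ge0$, we steer to the *entry state*

$$\theta_{i-1}=o_k+\delta_ig_k(-\tfrac12-\mathbf i\tau),\qquad v_{i-1}=\zeta^k.\tag{8}$$

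Many short steps may follow while the particle is still inside the contact layer. Let $J_i$ be the number of nodes in $(t_i,t_i+2w/\tau_0]$, and put

$$\mu_i=(J_i+1)w/\delta_i.$$

**Lemma 8 (robust passage).** *Take any contact model, and suppose that (8) holds, $\delta_i|g_k|\le R_0$ and $\mu_i\le c$. Apply no control from step $i$ on. As long as the predictors avoid the layers of the other obstacles,*

$$|v_l-\zeta^{k+1}|^2\le\rho^k\mu_i\qquad(l\ge i).$$

On every mesh, $\sum_i\delta_i\min\{1,\mu_i\}=O(Nw)$. A single delay of the whole motion can therefore make $\mu_i$ small at all the passages. This is why Theorem 3 depends on the number of nodes and the largest step, and not otherwise on the placement of the nodes.

## Hamiltonian Upper Bound

The negative curvature of a contact potential is controlled by the force that it currently exerts. For hard contact this is the prox-regularity inequality used by Bernicot and Venel (2012). It extends to barriers, and it survives the minimization over separating planes.

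**Lemma 9.** *Take a distance or separating-plane model whose closed layers are disjoint. Let $\theta_i$ minimize (1) at distance at least $\underline w$ from the obstacles, and let $f_i=(\theta_i-y_i)/\delta_i^2$. Then*

$$V(\theta)\ge V(\theta_i)-\langle f_i,\theta-\theta_i\rangle-\frac{|f_i|}{2\underline w}|\theta-\theta_i|^2\qquad\text{for all }\theta.\tag{9}$$

*If $f_i\ne0$, then $\theta_i$ is within $w$ of some $K_j$, and $\langle f_i,\theta_i-z\rangle\ge0$ for all $z\in K_j$.*

By (9), the total energy error is at most a multiple of $\Delta/\underline w$ times the total contact impulse. We bound the impulse by testing against a field of inward directions, a standard device for sweeping processes (Monteiro Marques 1993).

## Subdivision Counting

Pairing (4) with $\delta_iv_i$ gives

$$\begin{aligned}\mathcal H_i-\mathcal H_{i-1}={}&\delta_i\langle v_i,r_i+f_i^{\rm ext}-f_i^{\rm damp}\rangle-\tfrac12|v_i-v_{i-1}|_M^2\\&+\big[\bar U(\theta_i)-\bar U(\theta_{i-1})-\delta_i\langle\nabla\bar U(\theta_i),v_i\rangle\big].\end{aligned}\tag{10}$$

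Only negative curvature can make the bracket positive. At bounded energy, the barrier is penetrated to a depth of order at most $\ell=\epsilon^{5/4}$. Its curvature is then $O(\ell^{-2})$, but away from the clamps the negative part is only $O(\ell^{-1})$. This gives Theorem 5(a).

For Theorem 5(b), we build the potential around the points that the algorithm will visit, in the manner of the worst-case examples of Cartis et al. (2010). The fine trajectory follows a parabola, and each longer dyadic step lands at a predictable offset from it. A small bump at that landing point makes the step fail (5).

## Conclusion and Future Work

Timestep refinement in the framework of Pan et al. cannot be replaced by a threshold independent of the contact layer. For a point mass among polygons, the implicit Euler dynamics create unbounded energy unless the mesh resolves that layer, and a uniform mesh does so with the optimal order of nodes for the separating-plane model. This is consistent with their convergence theorem, whose energy test rejects such trajectories. On smooth constraints, their tests cost $\Theta(\epsilon^{-5/4})$ subdivisions in the worst case.

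The results have limits, which suggest three questions.

- (a) Theorems 2–4 concern a frictionless point mass. Is $\delta\asymp w$ still the threshold for rotating articulated bodies with several simultaneous contacts?
- (b) The orbit of Theorem 2 starts from a specially chosen state, and its steps cut across corners. How large is the set of initial states that blow up, and which swept-volume constraints exclude it while keeping the problem smooth?
- (c) The instance of Theorem 5(b) depends on $\epsilon$, is not polyhedral, and is tailored to the test (5). What is the subdivision count in a fixed polyhedral scene?

## References

Bernicot F and Venel J (2012) Existence of solutions for second-order differential inclusions involving proximal normal cones. *J. Math. Pures Appl.* 98. arXiv:1006.2292.

Cartis C, Gould NIM and Toint PL (2010) On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20.

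Češík A and Schwarzacher S (2023) Stability and convergence of in time approximations of hyperbolic elastodynamics via stepwise minimization. arXiv:2305.19880.

Dinev D, Liu T and Kavan L (2018) Stabilizing integrators for real-time physics. *ACM Trans. Graph.* 37.

Glocker C (2013) Energetic consistency conditions for standard impacts. Part I. *Multibody Syst. Dyn.* 29: 77–117.

Kane C, Repetto EA, Ortiz M and Marsden JE (1999) Finite element analysis of nonsmooth contact. *Comput. Methods Appl. Mech. Engrg.* 180.

Li M et al. (2020) Incremental potential contact. *ACM Trans. Graph.* 39.

Maury B (2006) A time-stepping scheme for inelastic collisions. *Numer. Math.* 102: 649–679.

Monteiro Marques MDP (1993) *Differential Inclusions in Nonsmooth Mechanical Problems.* Birkhäuser.

Pan Z, Wang F and Zhu Y (2024) Global convergence of an SQP method for contact-implicit trajectory optimization. arXiv:2406.01763, revised version.

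Paoli L and Schatzman M (2002) A numerical scheme for impact problems II: The multidimensional case. *SIAM J. Numer. Anal.* 40.

Posa M, Cantu C and Tedrake R (2014) A direct method for trajectory optimization of rigid bodies through contact. *Int. J. Robot. Res.* 33: 69–81.

Ye X, Gao X, Wu K, Pan Z and Komura T (2026) SDRS: Shape-differentiable robot simulator. *IEEE Trans. Robot.* 42: 1309–1329.

You K, Zheng J and Li M (2026) Energy-controllable time integration for elastodynamic contact. arXiv:2602.08094.

## Appendix A. Proofs for Corner Amplification

**Proof of Lemma 6.** The obstacle lies in both half-planes that define the cone. The points $p-ta$ satisfy $\langle m,p-ta\rangle\le-46\tau_0$. This gives (a).

For $z\in D$ we have $|\operatorname{Im}z|\le25\tau_0\le\langle m,z\rangle$ and $\operatorname{Re}z>0$. Hence the signed distance on $D$ is $|g|\operatorname{Im}z$.

Put $d=-\operatorname{Im}\hat y\le5\tau_0$. The potential vanishes at $\operatorname{Re}\hat y+\mathbf iw'$, so every minimizer satisfies

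$$|z-\hat y|^2+2\delta_i^2V(\theta_i)/|g|^2\le(d+w')^2.$$

It follows that $z\in D$, and then $\operatorname{Im}z\ge0$ because $V(\theta_i)$ is finite. Therefore $|z-\hat y|^2\ge|z-\operatorname{Re}\hat y|^2+d^2$. Since $2dw'+w'^2\le w'$, we obtain (7).

For a distance model, the objective on $D$ is strictly convex and separates into real and imaginary parts. Thus (c) holds with $\Pi$ the proximal map of $x\mapsto\delta_i^2\varphi(|g|x)/|g|^2$. This map is continuous and sends negative numbers into $[0,w']$. ∎

**Proof of Lemma 7.** Take a large prime $q$, an odd $\nu\in(0,q)$ with $\nu\pi/q$ nearest to $\arg\zeta_0$, and $\Lambda=\lceil\rho_0^q\rceil$. Set $\zeta=\Lambda^{1/q}e^{\mathbf i\nu\pi/q}$. Then $\zeta^q=-\Lambda$, and $\zeta\to\zeta_0$ as $q\to\infty$. The numbers

$$\sigma=(\operatorname{Re}\zeta-1)/\operatorname{Im}\zeta,\qquad\tau=\operatorname{Im}\zeta+\sigma\operatorname{Re}\zeta$$

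satisfy $\zeta(1+\mathbf i\sigma)=1+\mathbf i\tau$ and tend to $0$ and $\tau_0$. Fix $q$ so that all three errors are at most $\omega/2$.

For a large $\bar n$, set $n_k=\lceil\bar n\rho^{-k}\rceil$ for $1\le k\le q$, and extend to $\mathbb Z$ by $n_{k+q}=n_k/\Lambda$. Then $n_k$ is an integer for $k\le q$. Also $n_k\rho^k/\bar n\to1$ uniformly in $k$ as $\bar n\to\infty$, which gives (a).

Set $o_0=0$. Since $n_{k+q}\zeta^{k+q}=-n_k\zeta^k$, the points $o_k$ have period $2q$. So do the directions $g_k/|g_k|$, which gives (b).

The number $e^{\mathbf i\nu\pi/q}$ has order $2q$. Hence the points $o_k/\bar n$ in one period converge to $2q$ distinct points of a circle. No three of these are collinear, so (c) holds for large $\bar n$. ∎

**Proof of Theorem 2.**

*Step 1: an invariant rectangle.* Define

$$\Phi_{\zeta,\gamma}(p,p')=\frac{\operatorname{Re}(p/\zeta)+1+\gamma(\operatorname{Re}(\zeta p')-1)}{1+\gamma},$$

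$$x^\star=\rho_0^3-1-\frac{\rho_0^2}{1+\rho_0},\qquad p^\star=x^\star-\mathbf i\tau_0.$$

Then $|x^\star+\frac12|\le2\tau_0^2$. We have

$$\operatorname{Re}(p/\zeta_0)=(\operatorname{Re}p+\tau_0\operatorname{Im}p)/\rho_0^2,\qquad\operatorname{Re}(\zeta_0p')=\operatorname{Re}p'-\tau_0\operatorname{Im}p'.$$

Substituting $\tau_0^2=\rho_0^2-1$ gives $\Phi_{\zeta_0,\rho_0}(p^\star,p^\star)=x^\star$.

Put $\kappa=(\rho_0^{-2}+\rho_0)/(1+\rho_0)<1$. Choose $\eta\in(0,\tau_0/10]$ with $\kappa(1+\eta)<1$, and let

$$Q=\{p:|\operatorname{Re}p-x^\star|\le\tau_0,\ |\operatorname{Im}p+\tau_0|\le\eta\}.$$

Points of $Q$ satisfy $|p+\frac12|\le4\tau_0$. On $Q\times Q$ we have $|\Phi_{\zeta_0,\rho_0}-x^\star|\le\kappa(1+\eta)\tau_0<\tau_0$. By compactness, there is $\omega\in(0,\eta/8]$ such that $|\Phi_{\zeta,\gamma}-x^\star|\le\tau_0$ on $Q\times Q$ whenever $|\zeta-\zeta_0|\le\omega$ and $|\gamma-\rho_0|\le\omega$. Fix the scene of Lemma 7 for this $\omega$.

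*Step 2: the passage equations.* Fix $k_+\le0$ with $|g_{k_+}|\le R_0$. Let $k_-$ be the largest integer with $|g_{k_-}|\le\delta/2$. Then $|g_{k_-}|\ge\delta/4$, and $k_-<k_+$ for small $\delta$. If $w\le\eta\delta/8$, then $w/|g_k|\le\eta/2$ for all $k\ge k_-$.

We seek nodes $P_k=o_k+g_kp_k$ with $p_k\in Q$, where $P_{k-1}$ is joined to $P_k$ by $n_k+1$ equal steps. In the local coordinate of corner $k$, the incoming and outgoing steps are

$$a_k=1+\mathbf i\sigma+\frac{p_k-p_{k-1}/\zeta-1-\mathbf i\sigma}{n_k+1},$$

$$b_k=\zeta a_{k+1}=1+\mathbf i\tau+\frac{\zeta p_{k+1}-p_k-1-\mathbf i\tau}{n_{k+1}+1}.$$

Both numerators have modulus at most $3$. Hence $|a_k-1|$ and $|b_k-\zeta_0|$ are at most $4\omega\le\eta/2$. The predictor $p_k+a_k$ therefore meets the hypotheses of Lemma 6(b). By Lemma 6(c), the point $p_k+b_k$ is the unique minimizer exactly when

$$\operatorname{Re}b_k=\operatorname{Re}a_k,\qquad\operatorname{Im}(p_k+b_k)=\Pi_k(\operatorname{Im}(p_k+a_k)).$$

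These two conditions rearrange to

$$p_k=\Phi_{\zeta,\gamma_k}(p_{k-1},p_{k+1})+\mathbf i\big[\Pi_k(\operatorname{Im}(p_k+a_k))-\operatorname{Im}b_k\big].\tag{11}$$

Impose (11) for $k_-\le k<k_+$, with $p_{k_--1}=p_{k_+}=p^\star$. The right-hand side is continuous in the unknowns. Its real part is within $\tau_0$ of $x^\star$ by Step 1, and its imaginary part is within $\eta$ of $-\tau_0$. It thus maps $Q^{k_+-k_-}$ into itself, and Brouwer's theorem gives a solution.

*Step 3: the other steps are free.* The remaining nodes of the leg from $P_k$ to $P_{k+1}$ are $P_k+jg_kb_k$ for $2\le j\le n_{k+1}+1$. Each equals its predictor. In the coordinate of corner $k$, its imaginary part is at least $\operatorname{Im}b_k\ge\tau_0/2$. In the coordinate of corner $k+1$, it has the form $p_{k+1}-ta_{k+1}$ with $t\ge0$. By Lemma 6(a), both potentials vanish there. The node is within distance $1$ of $[o_k,o_{k+1}]$, so the other potentials vanish by Lemma 7(c). It is therefore the unique minimizer of its step.

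*Step 4: speed and time.* Start from $\theta_0=P_{k_-}$ and $v_0=g_{k_-}a_{k_-}/\delta$. Then $|v_0|\le1$ and $V(\theta_0)=0$. The speed on arrival at $P_{k_+}$ is at least $|g_{k_+}|/(2\delta)$. The elapsed time is

$$\delta\sum_{k_-<k\le k_+}(n_k+1)\le C\delta\rho^{-k_-}\le C.\qquad∎$$

## Appendix B. Proofs for Time Shifting

**Proof of Lemma 8.** Use the local coordinate with $g=\delta_ig_k$, so that $w'\le2\mu_i$. The predictor is $\frac12-\mathbf i(\tau-\sigma)$, and landing at $z=\frac12$ would give velocity $\zeta^{k+1}$. Multiplying (7) by $|g_k|^2$ gives

$$|v_i-\zeta^{k+1}|^2+2V(\theta_i)\le\rho^kw/\delta_i.\tag{12}$$

Suppose that the claimed bound holds at nodes $i,\dots,l-1$. For small $\mu_i$, these velocities have norm at most $2\rho^k$. Their component along the outward normal of the face $\operatorname{Im}z=0$ is at least $\tau_0\rho^k/2\ge\tau_0/2$.

If $t_l-t_i>2w/\tau_0$, the predictor $y_l$ is at least $w$ above the line of that face. The step is then free, and $v_l=v_{l-1}$.

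Otherwise $l-i\le J_i$. The local coordinate of $\theta_{l-1}$ is within $C\sqrt{\mu_i}$ of $\frac12$ and has nonnegative imaginary part. The ray from $\theta_{l-1}$ in the direction $-v_{l-1}$ therefore enters the lower half of $D$, which lies in the obstacle. Repulsion gives $V(y_l)\le V(\theta_{l-1})$. Comparing $\theta_l$ with $y_l$ in (1) yields

$$|v_l-v_{l-1}|^2+2V(\theta_l)\le2V(\theta_{l-1}).$$

The same inequality holds at steps $i+1,\dots,l-1$. By Cauchy–Schwarz, telescoping and (12),

$$|v_l-\zeta^{k+1}|^2\le(J_i+1)\Big(|v_i-\zeta^{k+1}|^2+\sum_{i<j\le l}|v_j-v_{j-1}|^2\Big)\le\rho^k\mu_i.\qquad∎$$

**Proof of Theorem 3.** We choose a small constant $c_1$ and then a much smaller constant $c_2$. The constants $C$ below depend on neither.

*Step 1: the nominal motion.* Let $\theta_0=o_{-1}+n_0/3$ and $v_0=1$. Put $T_{-1}=-n_0/3$, $T_k=T_{k-1}+n_k$ and $H=2+\sup_kT_k$. This is finite because $n_k\asymp\rho^{-k}$. For a delay $\xi\in[0,c_1\bar u]$, the nominal motion traverses the leg $[o_{k-1},o_k]$ with velocity $\zeta^k$ and reaches $o_k$ at time $T_k+\xi$.

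Let $k_*$ be the largest integer with $\rho^{3k_*}(\Delta+Nw)\le c_2\bar u^3$. The hypothesis of the theorem, with $c\le c_2$, gives $k_*\ge0$.

*Step 2: the delay.* Define $\mu(t)=\min\{1,\mu_i\}$ on $(t_{i-1},t_i]$. The steps with $\delta_i\le2w/\tau_0$ contribute at most $2Nw/\tau_0$ to $\int_0^H\mu$. For the other steps, the windows $(t_i,t_i+2w/\tau_0]$ are disjoint. These steps contribute at most $w\sum(J_i+1)\le2Nw$. Averaging over $\xi$ gives a delay with

$$\sum_{k=0}^{k_*}\rho^{3k}\mu(T_k+\xi)\le\frac{C\rho^{3k_*}Nw}{c_1\bar u}\le C\frac{c_2}{c_1}\bar u^2<1.$$

Let $i(k)$ be the step that contains $T_k+\xi$, and put $\alpha=c_1+\sqrt{c_2/c_1}$. For $0\le k\le k_*$,

$$\rho^k\mu_{i(k)}\le C(\alpha\bar u\rho^{-k})^2,\qquad\Delta\rho^k\le\alpha\bar u\rho^{-2k}.\tag{13}$$

For small $\alpha$, the size conditions of Lemmas 6 and 8 hold at all these steps.

*Step 3: steering in free flight.* Take two nodes $t_a<t_b$ with $T=t_b-t_a\ge10\Delta$. A control at a step $l$ between them changes $(\theta_b,v_b)$ by $\delta_l\big((t_b-t_{l-1})u_l,\,u_l\big)$.

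Apply one constant control on the steps contained in the first third of $[t_a,t_b]$, and another on those in the last third. Each group has total length at least $T/5$. Their weighted means of $t_b-t_{l-1}$ differ by at least $T/3$. Solving two linear equations, we can produce any change $(e_\theta,e_v)$ with controls of norm at most $C(|e_\theta|/T^2+|e_v|/T)$. The intermediate nodes move by at most $C(|e_\theta|+T|e_v|)$.

*Step 4: induction over the corners.* We show that the entry state (8) can be reached at node $i(k)-1$ for each $k\le k_*$.

At the first node in the middle third of leg $k$, the particle differs from the nominal motion by at most $C\alpha\bar u\rho^{-2k}$ in position and $C\alpha\bar u\rho^{-k}$ in velocity. For $k=0$ this follows from $\xi\le c_1\bar u$. For $k\ge1$, the previous entry position is within $C\Delta\rho^k$ of the nominal one, and the leg lasts $O(\rho^{-k})$. The bounds then follow from Lemma 8 and (13). The position error stays below $1$, so by Lemma 7(c) no other layer is met.

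The straight motion that ends in the entry state of corner $k$ has the nominal velocity and is within $C\Delta\rho^k$ of the nominal position. Apply Step 3 on the middle third of the leg, where $T\asymp\rho^{-k}$. It transfers the particle to this straight motion with controls of norm at most $C\alpha\bar u\le\bar u$. The transfer stays within distance $1$ of the nominal motion and is therefore contact-free. The rest of the approach is contact-free by Lemmas 6(a) and 7(c).

On the last third of leg $k_*$, the particle has speed $\rho^{k_*}\ge c\bar u(\Delta+Nw)^{-1/3}$ for a time at least $c\rho^{-k_*}$. This proves both bounds. Continue to time $H$ with zero control and any minimizers. ∎

## Appendix C. Proofs for Hamiltonian Upper Bound

**Proof of Lemma 9.** Outside the closed layers, $f_i=0$ and $V(\theta_i)=0$, so there is nothing to prove. Otherwise $V=V_j$ near $\theta_i$ for one $j$, and $V\ge V_j$ everywhere. Write $e=\theta-\theta_i$.

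For a distance model, let $\bar z\in K_j$ be nearest to $\theta_i$ and put $\mathbf n=(\theta_i-\bar z)/|\theta_i-\bar z|$. The function $d_j$ is $C^1$ near $\theta_i$, with $\nabla d_j(\theta_i)=\mathbf n$. Optimality gives $f_i=\lambda\mathbf n$, where $\lambda\ge0$ and $-\lambda\in\partial\varphi(d_j(\theta_i))$. Moreover,

$$d_j(\theta)\le|\theta-\bar z|\le d_j(\theta_i)+\langle\mathbf n,e\rangle+|e|^2/(2\underline w).$$

The subgradient inequality for $\varphi$ now gives (9).

For the separating-plane model, take an optimal plane $(\mathbf n,b)$ at $\theta_i$. Let $\lambda_0,\lambda,\lambda_z\ge0$ be the values of $-V_s'$ at the respective arguments in (3). Stationarity in $\theta$, $b$ and $\mathbf n$ gives

$$f_i=\lambda\mathbf n,\qquad\sum_z\lambda_z=\lambda,\qquad2\lambda_0\mathbf n=\lambda\theta_i-\sum_z\lambda_zz.$$

If $\lambda=0$, all multipliers vanish because $\mathbf n\ne0$. Then $V_j(\theta_i)=0$ and (9) is trivial. Otherwise $2\lambda_0\mathbf n=\lambda(\theta_i-\bar z)$ with $\bar z=\sum_z\lambda_zz/\lambda\in K_j$, and $\lambda_0>0$.

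Apply the tangent inequality for $V_s$ to each term of (3). The cost at $\theta$ of any plane with normal $\mathbf n+\mathbf n'$ is at least

$$V_j(\theta_i)-\lambda\langle\mathbf n,e\rangle+\lambda_0|\mathbf n'|^2-\lambda\langle\mathbf n',e\rangle\ \ge\ V_j(\theta_i)-\langle f_i,e\rangle-\frac{\lambda^2}{4\lambda_0}|e|^2.$$

Since $\lambda^2/(4\lambda_0)=|f_i|/(2|\theta_i-\bar z|)\le|f_i|/(2\underline w)$, this proves (9).

In both models $\mathbf n$ separates $\theta_i$ from $K_j$, which gives the last assertion. ∎

**Proof of Theorem 4.** Put $E^\star=2(H+1)^2$, and assume inductively that $E_l\le E^\star$ for $l<i$. Since $\underline w\le w$, we may assume $\Delta\le1$. Comparing $\theta_l$ with $\theta_{l-1}$ in (1) gives, for $l\le i$,

$$\tfrac12|\delta_lf_l|^2+V(\theta_l)\le\tfrac12|v_{l-1}+\delta_lu_l|^2+V(\theta_{l-1})\le3E^\star.$$

Thus Lemma 9 applies at these nodes. Since $v_l-v_{l-1}=\delta_l(u_l+f_l)$, we also have $|v_l|\le C$. Taking $\theta=\theta_{l-1}$ in (9) gives

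$$E_l-E_{l-1}\le\delta_l\langle u_l,v_l\rangle+\frac{\delta_l|v_l|^2}{2\underline w}\,\delta_l|f_l|.\tag{14}$$

Choose discs of a common radius $R$, with centers $z_j$, inside the obstacles. Choose a bounded Lipschitz field $X$ that equals $(\theta-z_j)/R$ on a fixed neighborhood of each $K_j$. The last assertion of Lemma 9, with $z=z_j+Rf_l/|f_l|$, gives $|f_l|\le\langle f_l,X(\theta_l)\rangle$. Summation by parts then yields

$$\sum_{l\le i}\delta_l|f_l|\le\sum_{l\le i}\langle v_l-v_{l-1}-\delta_lu_l,X(\theta_l)\rangle\le C\big((1+H)\sup|X|+H\operatorname{Lip}X\big).$$

Summing (14) proves the first inequality of the theorem at all nodes up to $i$.

Choose $c$ so that its error term is at most $1$. Then $S=\max_{l\le i}\sqrt{2E_l}$ satisfies $S^2/2\le2+HS$. Hence $S\le2H+2$ and $E_i\le E^\star$, which closes the induction. ∎

## Appendix D. Proofs for Subdivision Counting

Throughout, $\ell=\epsilon^{5/4}$.

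**Proof of Theorem 5(a).** The clamps are bounded in terms of the fixed data. If $x<\epsilon$ and $V_s(x)\le2H^c$, then (2) gives $\epsilon-x\le C\ell$, so $x\ge\epsilon/2$. Differentiating gives $|V_s'(x)|\le C/\ell$ and $0\le V_s''(x)\le C/\ell^2$. Therefore

$$\sup|\nabla\bar U|\le C/\ell,\qquad\sup\|\nabla^2\bar U\|\le C/\ell^2.$$

By Theorem 1, steps of length at most $c\ell$ pass the singularity test.

Suppose that step $i$ is the first to fail (5) and that $\delta_i\le c\ell$. Then (6) holds at node $i-1$. Pairing (4) with $v_i$ and dropping the damping term gives $|v_i|_M\le|v_{i-1}|_M+C\delta_i/\ell\le C$. The segment $[\theta_{i-1},\theta_i]$ thus has length at most $Cc\ell$, and $\bar U$ varies by at most $Cc$ along it. For small $c$, (6) shows that both clamps are inactive near the whole segment.

There $\bar U=U+V$. Each barrier term, with argument $\tilde h$, has Hessian

$$V_s''(\tilde h)\nabla\tilde h\nabla\tilde h^T+V_s'(\tilde h)\nabla^2\tilde h\succeq-(C/\ell)I.$$

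The bracket in (10) is therefore at most $C\delta_i^2|v_i|^2/\ell\le\delta_i|v_i|^2/2$. We conclude as in Pan et al. Young's inequality in (10) gives

$$(1-3\delta_i/\lambda_M)\mathcal H_i\le\mathcal H_{i-1}+\tfrac{\delta_i}{2}(L_{\rm ext}^2+\epsilon_{\rm stop}^2).$$

Since $e^{-2x}\le1-x$ on $[0,\frac12]$, this implies (5), a contradiction.

Only steps longer than $c\ell$ are ever bisected. There are consequently at most $2H/(c\ell)$ subdivisions. ∎

**Proof of Theorem 5(b).**

*Step 1: the reference trajectory.* Write $\theta=(x,y)$. Take $M=I$, no damping, and no gravity or control force, so that $L_{\rm ext}=0$. Let $F=100$, let $G$ be a large power of $4$, and set $H=1/G$. The initial mesh is uniform, with step $\bar\delta$ a power of $2$ that is small in terms of $G$ and $\Gamma$. Let $s\in(\ell/4,\ell]$ be a power of $4$, and take $\epsilon$ small enough that $s<\bar\delta$.

Let $U\ge0$ be a smooth function with bounded derivatives and $U=2-Gy$ for $|y|\le1/G$. Put $Y(t)=Gt(t+s)/2$. The reference nodes at times $t=js\le H$ are

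$$Z_j=(t,Y(t))\quad(j\text{ even}),\qquad Z_j=(t-Fs^2/2,\,Y(t))\quad(j\text{ odd}).$$

Their discrete velocities are $(1+(-1)^jFs/2,\,Gt)$, and their discrete accelerations are $((-1)^jF,\,G)$. The initial state is the reference state at $j=0$.

*Step 2: the constraint.* Fix a smooth cutoff $\chi$ with values in $[0,1]$, supported in the unit disc and equal to $1$ on the disc of radius $4/5$. A *bump* with center $o$ and radius $R$ is an affine function multiplied by $\chi((\theta-o)/R)$. Its *plateau* is the disc where $\chi=1$. Let $\psi$ be the sum of the following bumps.

| Index | Center $o$ | Radius | Affine function |
|---|---|---|---|
| $j$ even | $Z_j$ | $s/4$ | $-F(x-o_x)$ |
| $j$ odd | $Z_j$ | $s/4$ | $F(s+x-o_x)$ |
| $\delta\le\bar\delta$ a power of $2$ with $G\delta^2\ge s$, and $t\in\delta\mathbb Z\cap(0,H]$ | $(t,\,Y(t)+G\delta^2/2)$ | $G\delta^2/20$ | $-F(x-o_x)$ |

The supports are disjoint. To see this, note that $y-Y(x)$ is $\frac32$-Lipschitz on the strip containing them. Its modulus is below $0.4s$ on the discs of the first two rows. On the discs of level $\delta$ it lies in $[0.425\,G\delta^2,\,0.575\,G\delta^2]$. These ranges are disjoint, and within each range the $x$-coordinates separate the discs.

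It follows that

$$|\psi|\le\tfrac12,\qquad|\nabla\psi|\le C_0,\qquad\|\nabla^2\psi\|\le C_0/s,$$

with $C_0$ independent of $G$ and $\bar\delta$. We take $G\ge600(C_0+F+1)$.

The constraint is $h\ge0$, with $h=V_s^{-1}(1+\psi)>0$. Its penalty is $V=1+\psi$. Where $V_s\in[\frac12,\frac32]$, we have $|V_s'|\asymp1/\ell$ and $V_s''=O(\ell^{-2})$. The first two derivatives of $V_s^{-1}$ are thus $O(\ell)$ there. Hence the first two derivatives of $h$ are bounded independently of $\epsilon$. Also $\|\nabla^2\bar U\|\le C/s$, so by Theorem 1 steps of length $s$ pass the singularity test.

*Step 3: steps of length $s$ pass.* Consider a trajectory with $\|r\|_1\le1$ whose first $j$ steps have length $s$. We show by induction that these steps pass (5), that the velocity differs from the reference by at most $s\sum_{l\le j}|r_l|\le s$, and that $|\theta_j-Z_j|\le js^2\le s/G$.

Assume this at node $j$, and let the next step have any length $\delta\le\bar\delta$. The gradients of $\bar U$ and $U+V$ are $O(G)$, so $|v_{j+1}|\le2$ for small $\bar\delta$. By (6), the clamps are inactive near $\theta_{j+1}$, and this point has $|y|<1/G$. Equations (4) and (10) become

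$$\theta_{j+1}=\theta_j+\delta v_j+\delta^2\big((0,G)-\nabla\psi(\theta_{j+1})+r_{j+1}\big),\tag{15}$$

$$\mathcal H_{j+1}-\mathcal H_j=\delta\langle v_{j+1},r_{j+1}-\nabla\psi(\theta_{j+1})\rangle+\psi(\theta_{j+1})-\psi(\theta_j)-\tfrac12|v_{j+1}-v_j|^2.\tag{16}$$

Moreover $1\le\mathcal H_j\le7$. The test (5) therefore accepts an increase of at most $6\delta$ and rejects one above $50\delta$.

If $\delta=s$, then (15) places $\theta_{j+1}$ within $s/G+Cs^2$ of $Z_{j+1}$, on its plateau. The force there is exactly the reference force, so both error bounds propagate. In (16), the work of $-\nabla\psi$ is $\pm Fs+O(s^2)$, and the change of $\psi$ is $\mp Fs$ up to an error of $2Fs/G$. The residual contributes at most $2s$. The total increase is at most $3s$, so the step passes.

*Step 4: the first longer step fails.* Now let $\delta\ge2s$. Every mesh interval is dyadic, so $t=js$ is a multiple of $\delta$ and $j$ is even. By (15),

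$$\theta_{j+1}=\big(t+\delta,\ Y(t+\delta)+G\delta^2/2\big)+e,$$

$$|e|\le s/G+(1+F+G)\delta s+(C_0+1)\delta^2\le\max\{s,G\delta^2\}/200.$$

The ratio $G\delta^2/s$ is a power of $4$. If it is at least $1$, then $\theta_{j+1}$ lies on the plateau of a bump in the third row. Otherwise it is at most $1/4$. Then $\theta_{j+1}$ is within $s/8+s/200<s/5$ of the even reference node at time $t+\delta$, and lies on that plateau.

In both cases $\nabla\psi(\theta_{j+1})=(-F,0)$, and $|\psi(\theta_{j+1})|+|\psi(\theta_j)|\le F\delta/100=\delta$. For small $\bar\delta$, the horizontal velocity is at least $0.99$ and $\frac12|v_{j+1}-v_j|^2\le\delta$. Equation (16) then gives

$$\mathcal H_{j+1}-\mathcal H_j\ge99\delta-2\delta-\delta-\delta>50\delta.$$

The step fails.

*Step 5: the count.* As long as all steps have length at least $s$, Steps 3 and 4 show that the first step to fail (5) is the first step longer than $s$. Neither test therefore bisects a step of length $s$, and the algorithm cannot stop while a longer step remains. It performs exactly $H/s-H/\bar\delta\ge c\epsilon^{-5/4}$ subdivisions. ∎
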